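# A Short Proof of the Error Estimate for Smoothing Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based optimization (CBO) is a particle method for global minimization. For a smoothing variant of it, Wei and Bian bounded the essential infimum of the objective at the consensus state by the global minimum plus an explicit error $E(\beta)$. We give a short proof of their theorem in which neither the objective nor its smoothing is differentiated. The expected displacement of the swarm is at most a constant times its initial diameter. With positive probability, all particles start close to any given point in the support of the initial law. These two facts give the estimate for every continuous objective, with no condition on the inverse temperature, the smoothing parameter or the spread of the initial data. We also determine exactly when $E(\beta)$ tends to zero, and show that in this case the essential infimum already equals the global minimum for every $\beta$.

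**Keywords** Nonsmooth nonconvex optimization · Consensus-based optimization · Finite particle system · Error estimation

## 1 Introduction

Local descent can stop far from the global minimum of a nonconvex function, and derivatives may not be available. Swarm methods address both difficulties by letting several randomly moving particles share function values. The problem of interest here is

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

with $f:\mathbb R^d\to[0,\infty)$ continuous and attaining its minimum $f_{\min}$ at a point $x^*$.

The CBO method of Pinnau et al. [10] attracts $N$ particles to an average in which a particle at $x$ has weight proportional to $\mathrm e^{-\beta f(x)}$. Its mean-field limit was studied in [3, 5], and componentwise noise was introduced in [4]. Ha, Jin and Kim [6] analyzed the finite system for $f\in\mathcal C_b^2$ when all particles share the same noise. To treat nonsmooth and non-Lipschitz objectives, Wei and Bian [11] put a smoothing function of $f$ into the weights, obtaining the smoothing CBO (SCBO) algorithm. They showed that the particles have a common limit $x_\infty$. Their main result [11, Theorem 4.2] concerns initial positions that are independent copies of a random vector $x^{\rm in}$. Under conditions recalled in Remark 4.1, it states that

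$$\operatorname{ess\,inf} f(x_\infty)\le f_{\min}+E(\beta),\qquad E(\beta):=-\frac1\beta\log\mathbb E\big[\mathrm e^{-\beta f(x^{\rm in})}\big]-f_{\min}-\frac1\beta\log\varepsilon, \tag{2}$$

where $0<\varepsilon<1$, and that $E(\beta)\to0$ as $\beta\to\infty$.

To our knowledge, all earlier proofs of estimates of this form follow the route of [6]. They track the expectation of $\frac1N\sum_i\mathrm e^{-\beta f(x^i)}$, or of its smoothed version, along the dynamics in order to reach

$$\mathbb E\big[\mathrm e^{-\beta f(x_\infty)}\big]\ge\varepsilon\,\mathbb E\big[\mathrm e^{-\beta f(x^{\rm in})}\big]. \tag{3}$$

In [11], this takes an Itô expansion, separate estimates of three drift terms, and a balance between the consensus rate and the blow-up of the Hessian of the smoothing function. The shortest versions we know are those of Wei, Wu and Bian [12, Theorem 5.1] and Bae et al. [1, Theorem 3.8]. They treat discrete-time variants and replace the second-order expansion by a Lipschitz bound. As Table 1 shows, every version needs quantitative regularity and an inequality linking $\beta$ to the initial data.

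**Table 1** Estimates of the form (2) for finite particle systems.

| Reference | Time | Regularity of $f$ | Condition linking $\beta$ and the initial data |
|---|---|---|---|
| This paper | continuous | continuous | none |
| [11] | continuous | continuous, with a smoothing function | required |
| [6] | continuous | $\mathcal C_b^2$ | required |
| [7] | discrete | $\mathcal C^2$, bounded Hessian | required |
| [8] | discrete | Lipschitz gradient | required |
| [1, 12] | discrete | Lipschitz | required |

Our proof bypasses (3). An upper bound on an essential infimum needs only one event of positive probability. We take the event that all particles start in one small ball, and show that the consensus state is then close to that ball with conditional probability at least $1/2$.

Several ingredients are borrowed. The formula for the particle differences is due to Ha, Jin and Kim [6], as is the proof of convergence by splitting a trajectory into a drift and a martingale. They also noted that the decay of the differences does not depend on the form of the weights. Discrete-time bounds on the expected increments in terms of the initial spread appear in [1, 12]. Our contribution is to localize such a bound to a tightly clustered initial configuration, which makes the analysis of $f$ along the trajectories unnecessary.

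Section 2 collects three standard facts. Section 3 recalls the algorithm and proves global consensus. Section 4 establishes the common consensus state and the error estimate. Section 5 gives two examples on the scope of the estimate, and Section 6 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for the closed ball, and $\mathbf 1_A$ for the indicator of an event $A$. For a real random variable $Y$, $\operatorname{ess\,inf}Y=\inf\{a:\mathbb P\{Y\le a\}>0\}$. The support of a probability measure $\rho$ on $\mathbb R^d$ is $\operatorname{supp}\rho=\{z:\rho(B(z,r))>0\text{ for all }r>0\}$. It has $\rho$-measure one.

## 2 Preliminaries

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. It carries a $d$-dimensional $(\mathcal F_t)$-Brownian motion $(W_1,\dots,W_d)$, which is in particular independent of $\mathcal F_0$. For $\lambda>0$ and $\sigma\ge0$, put

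$$Z_l(t):=\exp\Big(-\big(\lambda+\tfrac{\sigma^2}{2}\big)t+\sigma W_l(t)\Big),\qquad l=1,\dots,d.$$

Since $W_l(t)/t\to0$ almost surely (a.s.) and $\mathbb E[\mathrm e^{aW_l(t)}]=\mathrm e^{a^2t/2}$, we have

$$\lim_{t\to\infty}Z_l(t)=0\ \text{ a.s.},\qquad \mathbb E[Z_l(t)]=\mathrm e^{-\lambda t},\qquad \mathbb E[Z_l(t)^2]=\mathrm e^{-(2\lambda-\sigma^2)t}. \tag{4}$$

We quote two textbook results.

**Proposition 2.1 (Geometric Brownian motion [9])** *For an $\mathcal F_0$-measurable initial value $u(0)$, the equation $\mathrm du=-\lambda u\,\mathrm dt+\sigma u\,\mathrm dW_l$ has the unique solution $u(t)=u(0)Z_l(t)$.*

**Proposition 2.2 (Martingale convergence and Itô isometry [9])** *If $y$ is progressively measurable and $\mathbb E\int_0^\infty y^2\,\mathrm ds<\infty$, then $M(t)=\int_0^ty\,\mathrm dW_l$ converges a.s. as $t\to\infty$, and $\mathbb E[M(\infty)^2]=\mathbb E\int_0^\infty y^2\,\mathrm ds$.*

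The third fact is the elementary form of the Laplace principle. We include its usual proof.

**Proposition 2.3** *Let $Y$ be a finite nonnegative random variable and $a=\operatorname{ess\,inf}Y$. Then $-\frac1\beta\log\mathbb E[\mathrm e^{-\beta Y}]$ is at least $a$ for every $\beta>0$, and tends to $a$ as $\beta\to\infty$.*

*Proof* For every $\delta>0$,

$$0<\mathrm e^{-\beta(a+\delta)}\,\mathbb P\{Y\le a+\delta\}\le\mathbb E[\mathrm e^{-\beta Y}]\le \mathrm e^{-\beta a}.$$

Apply $-\frac1\beta\log$, let $\beta\to\infty$, and then let $\delta\downarrow0$. ∎

## 3 Global Consensus

### 3.1 The SCBO Algorithm

The algorithm of [11] uses a smoothing function $\tilde f:\mathbb R^d\times(0,\bar\mu]\to\mathbb R$. This function is $\mathcal C^2$ in $x$, is differentiable in $\mu$, and tends to $f$ as $\mu\downarrow0$. On bounded sets it obeys $|\nabla_\mu\tilde f|\le\kappa\mu^{-q}$ and $\|\nabla^2_{xx}\tilde f\|_2\le\eta\mu^{-q-1}$, with $\kappa,\eta>0$ and $q\in[0,1)$. The smoothing parameter $\mu(t)$ is continuously differentiable and decreases from $\mu_0$ to $0$.

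**Algorithm 1 (SCBO [11])** Given $\lambda,\beta>0$, $\sigma\ge0$ and $\mathcal F_0$-measurable positions $x^1(0),\dots,x^N(0)$, the particles evolve by

$$\mathrm dx^i_l(t)=\big(x^i_l(t)-\bar x^*_l(t)\big)\big(-\lambda\,\mathrm dt+\sigma\,\mathrm dW_l(t)\big),\qquad 1\le i\le N,\quad 1\le l\le d, \tag{5}$$

where

$$\bar x^*(t)=\sum_{j=1}^Nw_j(t)x^j(t),\qquad w_j(t)=\frac{\mathrm e^{-\beta\tilde f(x^j(t),\mu(t))}}{\sum_{k=1}^N\mathrm e^{-\beta\tilde f(x^k(t),\mu(t))}}.$$

From now on, $\{x^i(t)\}_{i=1}^N$ is any continuous adapted solution. We use only that the weights $w_j$ are progressively measurable, nonnegative and sum to one.

### 3.2 Global Consensus

Denote the initial diameter of the swarm by $D:=\max_{i,j}\|x^i(0)-x^j(0)\|$.

**Lemma 3.1** *Almost surely, $x^i(t)-x^j(t)\to0$ as $t\to\infty$ for all $i,j$, and*

$$|x^i_l(t)-\bar x^*_l(t)|\le D\,Z_l(t)\qquad\text{for all }i,\ l\text{ and }t\ge0. \tag{6}$$

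*Proof* When equations (5) for $i$ and $j$ are subtracted, $\bar x^*$ cancels. Proposition 2.1 then gives the formula of [6],

$$x^i_l(t)-x^j_l(t)=\big(x^i_l(0)-x^j_l(0)\big)Z_l(t).$$

The right side tends to zero by (4), and its modulus is at most $DZ_l(t)$. Averaging over $j$ with the weights $w_j(t)$ gives (6). ∎

## 4 Convergence Analysis

### 4.1 Common Consensus State

One computation shows both that the particles converge and that their limit is close to where they started.

**Theorem 4.1** *Let $2\lambda>\sigma^2$ and $C:=d\big(1+\sigma/\sqrt{2\lambda-\sigma^2}\big)$. Then all particles converge a.s. to the same random vector $x_\infty$. Moreover, if $R>0$ and $A\in\mathcal F_0$ is an event on which $D\le R$, then*

$$\mathbb E\big[\mathbf 1_A\,\|x_\infty-x^1(0)\|\big]\le C R\,\mathbb P(A). \tag{7}$$

*Proof* Fix such $R$ and $A$ and a coordinate $l$, and put $y:=\mathbf 1_A\,(x^1_l-\bar x^*_l)$. Since $A\in\mathcal F_0$, its indicator can be moved inside the integrals in (5). Thus

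$$\mathbf 1_A\big(x^1_l(t)-x^1_l(0)\big)=-\lambda\int_0^ty\,\mathrm ds+\sigma M(t),\qquad M(t):=\int_0^ty\,\mathrm dW_l, \tag{8}$$

and $M$ vanishes outside $A$. By (6), $|y|\le R\,\mathbf 1_AZ_l$. As $A$ is independent of $Z_l$, (4) yields

$$\mathbb E\int_0^\infty|y|\,\mathrm ds\le\frac{R\,\mathbb P(A)}{\lambda},\qquad \mathbb E\int_0^\infty y^2\,\mathrm ds\le\frac{R^2\,\mathbb P(A)}{2\lambda-\sigma^2}. \tag{9}$$

The first bound shows that the time integral in (8) converges absolutely a.s. The second, with Proposition 2.2, shows that $M$ converges a.s. Hence $x^1(t)$ converges a.s. on $A$. Taking $A=\{D\le R\}$ for $R=1,2,\dots$, we see that $x^1(t)$ has an a.s. limit $x_\infty$. By Lemma 3.1, every particle has this limit.

For general $A$, the Cauchy–Schwarz inequality and the isometry give

$$\mathbb E|M(\infty)|\le\mathbb P(A)^{1/2}\,\big(\mathbb E[M(\infty)^2]\big)^{1/2}\le\frac{R\,\mathbb P(A)}{\sqrt{2\lambda-\sigma^2}}.$$

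Let $t\to\infty$ in (8), use this bound and the first bound in (9), and sum over $l$. This proves (7). ∎

### 4.2 Error Estimation

We keep only two of the hypotheses of [11].

**Assumption 1** The drift dominates the noise: $2\lambda>\sigma^2$.

**Assumption 2** The positions $x^1(0),\dots,x^N(0)$ are independent copies of a random vector $x^{\rm in}$ with law $\rho$.

**Theorem 4.2** *Under Assumptions 1 and 2, for every $\beta>0$ and $\varepsilon\in(0,1]$,*

$$\operatorname{ess\,inf}f(x_\infty)\le\operatorname{ess\,inf}f(x^{\rm in})\le f_{\min}+E(\beta), \tag{10}$$

*with $E(\beta)$ as in (2). For fixed $\varepsilon$, one has $\lim_{\beta\to\infty}E(\beta)=0$ if and only if*

$$\operatorname{ess\,inf}f(x^{\rm in})=f_{\min}, \tag{11}$$

*and (11) holds whenever $x^*\in\operatorname{supp}\rho$.*

*Proof* Fix $z\in\operatorname{supp}\rho$ and $r>0$, and let

$$A:=\{x^i(0)\in B(z,r)\text{ for all }i\}\in\mathcal F_0.$$

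By Assumption 2, $\mathbb P(A)=\rho(B(z,r))^N>0$. On $A$ we have $D\le2r$ and $\|x^1(0)-z\|\le r$, so (7) gives

$$\mathbb E\big[\|x_\infty-z\|\,\big|\,A\big]\le(2C+1)r.$$

Put $K:=2(2C+1)$. By Markov's inequality,

$$\mathbb P\{x_\infty\in B(z,Kr)\}\ge\tfrac12\,\rho(B(z,r))^N>0. \tag{12}$$

Therefore $\operatorname{ess\,inf}f(x_\infty)\le\max_{B(z,Kr)}f$. Letting $r\downarrow0$ and using the continuity of $f$, we get $\operatorname{ess\,inf}f(x_\infty)\le f(z)$. This holds for every $z\in\operatorname{supp}\rho$, and $x^{\rm in}\in\operatorname{supp}\rho$ a.s. The first inequality in (10) follows.

Now apply Proposition 2.3 to $Y=f(x^{\rm in})$. Since $\log\varepsilon\le0$, it gives the second inequality in (10). It also gives $E(\beta)\to\operatorname{ess\,inf}f(x^{\rm in})-f_{\min}$, which proves the stated equivalence. Finally, if $x^*\in\operatorname{supp}\rho$, then for each $\delta>0$ the neighborhood $\{f<f_{\min}+\delta\}$ of $x^*$ has positive $\rho$-measure. This is (11). ∎

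**Remark 4.1** Theorem 4.2 of [11] asserts (2) under Assumptions 1 and 2 and two further hypotheses. The first is

$$\int_0^\infty\mathrm e^{-(2\lambda-\sigma^2)s}\mu(s)^{-q-1}\,\mathrm ds\le\gamma<\infty.$$

The second, in the form used in its proof, is that for some $0<\varepsilon<\mathrm e^{-\beta\kappa\mu_0^{1-q}}$,

$$\big(\mathrm e^{-\beta\kappa\mu_0^{1-q}}-\varepsilon\big)\mathbb E\big[\mathrm e^{-\beta f(x^{\rm in})}\big]\ge\beta\mathrm e^{-\beta\tilde f_{\min}}\bigg(\frac{\kappa\mu_0^{1-q}}{1-q}+\gamma\eta(2\lambda+\sigma^2)\sum_{l=1}^d\mathbb E\Big[\max_i\big(x^i_l(0)-\bar x_l(0)\big)^2\Big]\bigg). \tag{13}$$

Here $\tilde f_{\min}=f_{\min}-\kappa\bar\mu^{1-q}$ and $\bar x(0)=\frac1N\sum_ix^i(0)$. Every such $\varepsilon$ lies in $(0,1)$. So (10) contains the estimate of [11], with the same $E(\beta)$, and needs neither of these two hypotheses.

**Remark 4.2** In [11], the limit $E(\beta)\to0$ is deduced from a Laplace principle that is quoted without a hypothesis on the support of $\rho$. The hypothesis $x^*\in\operatorname{supp}\rho$ is explicit in [6]. By Theorem 4.2, condition (11) is necessary as well as sufficient for this limit. We have therefore proved the limit in every case in which it is true. Example 5.1 shows that the other hypotheses of [11] do not imply (11).

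In [11, Corollary 4.1], the parameters are tuned to obtain $\operatorname{ess\,inf}f(x_\infty)\le f_{\min}+\delta$ for a prescribed $\delta>0$. This bound needs no tuning, and it holds with $\delta=0$.

**Corollary 4.1** *Under Assumptions 1 and 2 and condition (11),*

$$\operatorname{ess\,inf}f(x_\infty)=f_{\min}$$

*for every $\beta>0$, every $N\ge1$ and every choice of $\tilde f$ and $\mu(\cdot)$.*

*Proof* Combine (11), the first inequality in (10), and $f\ge f_{\min}$. ∎

## 5 Examples

In both examples, Assumptions 1 and 2 hold, $d=1$ and $f(x)=|x|$. We take $\tilde f(x,\mu)=\sqrt{x^2+4\mu^2}$ with $\bar\mu=1$, so that $\kappa=2$, $\eta=1/2$ and $q=0$.

**Example 5.1** *Condition (11) cannot be omitted.* Let $x^{\rm in}\equiv1$, $\varepsilon=1/2$ and $\mu(t)=\mu_0\mathrm e^{-\alpha t}$ with $0<\alpha<2\lambda-\sigma^2$. The integral in Remark 4.1 is finite, and (13) becomes

$$\big(\mathrm e^{-2\beta\mu_0}-\tfrac12\big)\mathrm e^{-\beta}\ge2\beta\mu_0\,\mathrm e^{2\beta}.$$

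For each $\beta$, this holds once $\mu_0$ is small enough. However, $D=0$, so by (5) and (6) the particles never move. Thus $f(x_\infty)=f_{\min}+1$ for every $\beta$, and $E(\beta)=1+\beta^{-1}\log2\to1$.

**Example 5.2** *The estimate asserts success only with positive probability.* Let $x^{\rm in}$ be Gaussian with positive variance, however small. Then $\operatorname{supp}\rho=\mathbb R$, and by (12) the state $x_\infty$ falls in every nonempty open interval with positive probability. Hence $\operatorname{ess\,inf}f(x_\infty)=0$, while $\mathbb P\{f(x_\infty)>a\}>0$ for every $a$. Both statements remain true for the equal weights $w_j=1/N$, which ignore $f$ altogether.

## 6 Conclusions

The error estimate of Wei and Bian follows from the displacement bound (7), applied on the event that all particles start in one small ball. The argument uses only the continuity of $f$ and the fact that $\bar x^*$ is a convex combination of the particles. It therefore also applies to any solution of the unsmoothed model of [6].

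The proof also shows that an estimate on the essential infimum does not measure the benefit of the weights. We make no claim about the intermediate inequality (3), which is not part of the theorem, and the lower bound in (12) is in general exponentially small in $N$. Guarantees in mean square or with high probability are a different matter, for which we refer to [2, 5].
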